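# D-OPTIMAL DESIGNS WITH MODEL ERROR: RANK BOUNDS AND THE PERSISTENCE OF CLUSTERIZATION FOR UNIT-NORM MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Daon's relaxed model of Bayesian D-optimal design, in which the $m$ measurements are arbitrary unit vectors in a Hilbert space. Its optimal designs are known when there is no model error. We allow any bounded model error covariance. It need not commute with the prior covariance of the observed state, a compact operator with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. We prove that model error never lowers the rank of an optimal design. At a fixed noise level, clustered optimal designs exist for every bounded model error and all large $m$ if and only if $n\sqrt{\lambda_n}=o(\sum_{i\le n}\sqrt{\lambda_i})$. In that case, for large $m$, every local optimum is global and is characterized by a water-filling condition. For the 1D heat equation at time $T$ with prior covariance $(-\Delta)^{-1}$, the least number of distinct measurements in an optimal design is asymptotically between $1$ and $\sqrt3$ times $\sqrt{\log m/(2T)}$. For commuting model error, $\sqrt3$ improves to $\sqrt2$. All three constants are sharp, with $\sqrt3$ attained along a subsequence.

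## 1. Introduction

A D-optimal design chooses the measurements in a Bayesian inverse problem so that the expected information gain is as large as possible [1]. Such designs often repeat a measurement, which is known as sensor clusterization. A common response is to add a correlated model error to the independent measurement noise [18].

Daon [4] introduced a model in which this response can be examined: each measurement may be any unit vector in a Hilbert space. His main result describes the optimal designs when the model error vanishes. They measure only the leading eigenvectors of the prior covariance of the state, and they bring the posterior variances of these eigenvectors down to one common level. This is a water-filling rule, and it leaves room for repeated measurements.

For non-vanishing model error, [4] derives a first-order condition but does not solve it. It also shows that the gain from a repeated measurement tends to zero with the measurement noise, and concludes that model error prevents clusterization.

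We extend the description of optimal designs to arbitrary bounded model error, and we determine when clusterization survives. The main difficulty is that the prior, the model error and the design need not have any common eigenvectors.

### 1.1. Related Work

The closest work is [4] and its later version [5]. Without model error and in finite dimensions, Kleywegt, Milz, Singh and Xie [11] solve the problem for all symmetric convex spectral criteria, using water-filling and the Schur–Horn theorem. In the same setting, Massey, Rios and Stojanoff [16] show that local optima are global. These works use criteria that depend on the spectrum of a single updated matrix. With model error, the criterion is a difference of two log-determinants.

In finite dimensions, maximizing this difference under a trace constraint alone is the secrecy capacity problem of a degraded Gaussian wiretap channel [10, 17]. Concavity and the resulting optimality conditions are standard there. So are the diagonal solution [13, 15] and the full-rank solution [6, 14]. We rederive what we need of these and do not claim them as new. The general rank bound in [14] is the rank of the difference of the two channel matrices, which is infinite in our setting.

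Three further ideas are borrowed. The perturbation in Lemma 3.3(c) is that of Benedetto and Fickus [2]. The principle that a rank-deficient local optimum of a factorized concave problem is global is familiar from low-rank semidefinite programming [3]. The proof of Lemma 5.1 uses a finite-dimensional form of Krein's spectral shift function [12].

### 1.2. Contribution

The rank of a design is the dimension of the span of its measurement vectors. Within the unit-norm model we prove the following.

1. **Characterization (Theorem 5.3).** For any bounded model error, under an explicit condition on $m$, local optimality, global optimality and water-filling are equivalent.
2. **Rank bounds (Theorem 5.3).** For every $m$, the rank $k$ of a locally optimal design is at least the optimal rank without model error. If $k<m$, then $\lambda_k\ge cm^{-3}$ with $c>0$ independent of $m$. The exponent $3$ cannot be lowered.
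3. **An exact criterion (Theorem 5.4).** At a fixed noise level, clustered optimal designs exist for every bounded model error and all large $m$ if and only if
$$
\frac{n\sqrt{\lambda_n}}{\sqrt{\lambda_1}+\dots+\sqrt{\lambda_n}}\longrightarrow0. \tag{1.1}
$$
For $\lambda_i\asymp i^{-a}$ this means $a\ge2$. If the model error covariance is compact, as it is for any Gaussian measure on the Hilbert space, every $a>0$ suffices (Theorem 5.5).

So at a fixed noise level, and for the strongly smoothing problems considered in [4], no bounded model error rules out clusterization.

### 1.3. An Example of Clusterization

Consider the example of [4]: the heat equation on $[0,\pi]$ with Dirichlet boundary conditions, observed at time $T$, with prior covariance $(-\Delta)^{-1}$ for the initial condition. Then $\lambda_i=i^{-2}e^{-2Ti^2}$. Let $d(m)$ be the least number of distinct vectors in an optimal design of $m$ unit vectors in $L^2(0,\pi)$. Theorem 5.7 gives the following.

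| Model error covariance | Behavior of $d(m)/\sqrt{\log m/(2T)}$ |
|---|---|
| zero | tends to $1$ |
| bounded and commuting with the prior | limit points lie in $[1,\sqrt2]$; the limit is $\sqrt2$ for $(-\Delta)^{-1}$ |
| bounded | limit points lie in $[1,\sqrt3]$; the upper limit is $\sqrt3$ for one trace-class covariance |

### 1.4. Remarks to the Reader

All results concern unit-norm measurements, and we make no claim about point sensors. By clusterization we mean that *some* optimal design repeats a measurement. One cannot ask this of all optimal designs in this model: by Lemma 3.2, any design of rank at least two has an equally good counterpart with no repetitions. The main results are in Section 5. Several lemmas are proved in the appendices.

## 2. Preliminaries and Notation

### 2.1. Bayesian Inverse Problems

A parameter $u\sim\mathcal N(0,\Gamma_{\rm pr})$ is mapped by a linear operator $\mathcal F$ into a real separable Hilbert space $\mathcal H$. A *design* is a tuple of unit vectors $o_1,\dots,o_m\in\mathcal H$, identified with the operator $\mathcal Ov=(\langle o_j,v\rangle)_{j\le m}$. The data are
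$$
\mathcal O(\mathcal Fu+\varepsilon')+\varepsilon,\qquad \varepsilon'\sim\mathcal N(0,\Gamma_{\rm model}),\quad \varepsilon\sim\mathcal N(0,\sigma^2I_m),
$$
where $u,\varepsilon',\varepsilon$ are independent. We abbreviate
$$
A:=\mathcal F\Gamma_{\rm pr}\mathcal F^*,\qquad B:=\Gamma_{\rm model},\qquad C:=A+B,\qquad p:=m/\sigma^2 .
$$

**Standing assumptions.** We assume $\sigma>0$. The operator $A\succeq0$ is compact and of infinite rank, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $e_i$. The operator $B\succeq0$ is bounded.

The vector $\mathcal O\varepsilon'\sim\mathcal N(0,\mathcal OB\mathcal O^*)$ makes sense for any such $B$, so white model error is allowed. In limits as $m\to\infty$, we keep $A$, $B$ and $\sigma$ fixed.

### 2.2. D-Optimal Design in Infinite Dimensions

The expected information gain [1], [4, Theorem 2.2], written with $m\times m$ determinants, is
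$$
\Psi(\mathcal O)=\tfrac12\log\det(\sigma^2I+\mathcal OC\mathcal O^*)-\tfrac12\log\det(\sigma^2I+\mathcal OB\mathcal O^*).
$$
A design is *optimal* if it maximizes $\Psi$ over the product of $m$ unit spheres. It is *locally optimal* if it is a local maximizer in the norm topology. We write $d(m)$ for the least number of distinct vectors in an optimal design.

Let $\mathcal P$ be the cone of positive semidefinite operators of finite rank. Put $w_j:=o_j/\sigma$. The *information operator* of a design is
$$
X:=\sigma^{-2}\mathcal O^*\mathcal O=\sum_jw_jw_j^*\in\mathcal P .
$$
It has trace $p$, and its rank is the rank of the design. By Sylvester's determinant identity,
$$
2\Psi(\mathcal O)=f(X):=\log\det(I+CX)-\log\det(I+BX).
$$

### 2.3. Standard Facts

Let $s_1\ge s_2\ge\cdots$ denote singular values and $\|\cdot\|_1$ the trace norm. Besides the min–max principle, we use three classical results.

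- **Horn's theorem [8].** Let $n,\eta\in\mathbb R^r$ be nonincreasing, with equal sums and $\sum_{i\le j}n_i\le\sum_{i\le j}\eta_i$ for all $j$. Then some real symmetric matrix has diagonal $n$ and spectrum $\eta$.
- **Ky Fan's inequalities [7, Ch. II].** For compact $S,S'$, we have $s_{i+j-1}(S+S')\le s_i(S)+s_j(S')$ and $s_{i+j-1}(SS')\le s_i(S)s_j(S')$.
- **The product inequality [9, Theorem 3.3.14].** For finite-rank $S,S'$, we have $\sum_is_i(SS')^{1/2}\le\sum_i(s_i(S)s_i(S'))^{1/2}$. By Cauchy–Schwarz, the right side is at most $(\|S\|_1\|S'\|_1)^{1/2}$.

## 3. The Constrained Optimization Problem

### 3.1. The Objective and its Gradient

Let $D\succeq0$ be bounded and let $X=WW^*\in\mathcal P$, where $W:\mathbb R^r\to\mathcal H$. Define
$$
D_X:=(I+DX)^{-1}D=D(I+XD)^{-1}=D-DW(I+W^*DW)^{-1}W^*D. \tag{3.1}
$$
The last expression gives
$$
W^*D_XW=I-(I+W^*DW)^{-1} \tag{3.2}
$$
and
$$
\langle D_Xv,v\rangle=\min_{y\in\mathbb R^r}\big\{\|y\|^2+\langle D(v-Wy),v-Wy\rangle\big\}.
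$$
Hence $0\preceq D_X\preceq D$, and $D_X$ is monotone in $D$. Therefore
$$
G(X):=C_X-B_X\succeq0 .
$$
Here $C_X$ is the posterior covariance of the observed field $\mathcal Fu+\varepsilon'$, and $B_X$ is what would remain of it if $u$ were revealed. When $B=0$, $G(X)$ is the posterior covariance of $\mathcal Fu$. By (3.1), $G(X)-A$ has finite rank, so $G(X)$ is compact. Also
$$
(I+CX)\,G(X)\,(I+XB)=C(I+XB)-(I+CX)B=A. \tag{3.3}
$$

Suppose $X,X+H\in\mathcal P$. The factorization $I+D(X+H)=(I+DX)(I+D_XH)$ gives
$$
f(X+H)-f(X)=\log\det(I+C_XH)-\log\det(I+B_XH). \tag{3.4}
$$
Write $G=G(X)$. The derivative of $f$ at $X$ in the direction $H$ is $\operatorname{tr}GH$. The second derivative is
$$
-\operatorname{tr}(C_XHC_XH)+\operatorname{tr}(B_XHB_XH)=-\operatorname{tr}(GHGH)-2\operatorname{tr}(GHB_XH). \tag{3.5}
$$
Both traces on the right are nonnegative, so $f$ is concave on $\mathcal P$.

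**Definition.** An operator $X\in\mathcal P$ is *stationary at level* $\mu>0$ if $G(X)X=\mu X$. It is *water-filled at level* $\mu$ if, in addition, $G(X)\preceq\mu I$.

Thus water-filling means that $G(X)$ equals $\mu$ on the measured subspace and nowhere exceeds $\mu$.

**Lemma 3.1.** *A water-filled $X$ of trace $p$ is the unique maximizer of $f$ on $\{X'\in\mathcal P:\operatorname{tr}X'=p\}$.*

*Proof.* Put $H=X'-X$. Then $\operatorname{tr}GH=\operatorname{tr}(G-\mu I)X'\le0$, so $f(X')\le f(X)$ by concavity. If equality holds, $f$ is constant on the segment from $X$ to $X'$. Then $\operatorname{tr}(\mu I-G)X'=0$, so $GX'=\mu X'$ and $GH=\mu H$. By (3.5), the second derivative at $X$ is at most $-\mu^2\operatorname{tr}H^2$. Hence $H=0$. ∎

### 3.2. Unit Length Constraints

**Lemma 3.2** (Proved in Appendix B). *Optimal designs exist. Moreover, let $X\in\mathcal P$ have trace $p$ and rank $k\le m$.*

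*(a) $X$ is the information operator of a design with at most $\lceil m/\lfloor m/k\rfloor\rceil$ distinct vectors. This number is less than $2k$, and it is at most $k+1$ if $m\ge k^2$.*

*(b) If $k\ge2$, then $X$ is also the information operator of a design in which no two vectors are parallel.*

The design problem is therefore to maximize $f$ subject to $\operatorname{tr}X=p$ and $\operatorname{rank}X\le m$. The rank of the solution controls how much clusterization is possible.

### 3.3. Necessary Conditions for Optimal Design

Set
$$
K:=(1+\sigma^{-2}\|C\|)(1+\sigma^{-2}\|B\|).
$$

**Lemma 3.3.** *Let $X$ be the information operator of a locally optimal design. Put $X_j:=X-w_jw_j^*$ and $\gamma_j:=\langle C_{X_j}w_j,w_j\rangle$.*

*(a) $X$ is stationary at some level $\mu>0$.*

*(b) For every $j$, we have $G(X_j)\preceq\mu(1+\gamma_j)(I+\sigma^{-2}B)$. In particular, $\|G(X_j)\|\le\mu K$.*

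*(c) If $\operatorname{rank}X<m$, then $X$ is water-filled.*

*Proof.* Write $G=G(X)$. The first-order conditions are $Gw_j=\xi_jw_j$ for some multipliers $\xi_j\ge0$.

Suppose $\xi_i\ne\xi_j$. Then $w_i\perp w_j$. Rotating this pair in its plane by a small angle preserves both norms and preserves $X$. The rotated design is therefore also locally optimal. But its $i$th vector is not an eigenvector of $G$, a contradiction. So all the $\xi_j$ equal one number $\mu\ge0$.

Next fix $j$, and write $C'=C_{X_j}$ and $B'=B_{X_j}$. For $\|v\|=1/\sigma$, equation (3.4) gives
$$
f(X_j+vv^*)-f(X_j)=\log\frac{\langle(\sigma^2I+C')v,v\rangle}{\langle(\sigma^2I+B')v,v\rangle}.
$$
The quotient is invariant under scaling and has a local maximum at $w_j$, with some value $r\ge1$. So the quadratic form of $r(\sigma^2I+B')-(\sigma^2I+C')$ has a local minimum at $w_j$. A quadratic form with a local minimum is nonnegative. Hence
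$$
G(X_j)\preceq(r-1)(\sigma^2I+B')\preceq(r-1)(\sigma^2I+B).
$$
Put $\gamma'=\langle B'w_j,w_j\rangle$, so that $r=(1+\gamma_j)/(1+\gamma')$. Differentiating $f(X_j+tw_jw_j^*)$ at $t=1$ gives
$$
\frac{\mu}{\sigma^2}=\langle Gw_j,w_j\rangle=\frac{\gamma_j}{1+\gamma_j}-\frac{\gamma'}{1+\gamma'}=\frac{r-1}{1+\gamma_j}.
$$
Since $\gamma_j\le\|C\|/\sigma^2$, this proves (b). By (3.3), $G(X_j)\ne0$. So $\mu>0$, which proves (a).

For (c), choose a unit $z\in\mathbb R^m$ with $\sum_jz_jw_j=0$. Let $v$ be any unit vector orthogonal to the range of $X$. The vectors
$$
w_j(t)=(1-t^2z_j^2)^{1/2}w_j+tz_jv/\sigma
$$
have norm $1/\sigma$, and their information operator is
$$
X+t^2\Big(\sigma^{-2}vv^*-\sum_jz_j^2w_jw_j^*\Big)+O(t^3).
$$
The value of $f$ changes by $t^2\sigma^{-2}(\langle Gv,v\rangle-\mu)+O(t^3)$, so $\langle Gv,v\rangle\le\mu$. Since $G$ is self-adjoint and equals $\mu I$ on the range of $X$, we get $G\preceq\mu I$. ∎

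## 4. Analysis of Optimal Designs — Commuting Model Error

In this section $AB=BA$, and we choose the $e_i$ so that $Be_i=b_ie_i$. For $\nu>0$, let $x_i(\nu)=0$ if $\lambda_i\le\nu$. Otherwise let $x_i(\nu)$ be the positive root of
$$
(1+b_ix)\big(1+(b_i+\lambda_i)x\big)=\lambda_i/\nu . \tag{4.1}
$$
This is the allocation known for parallel wiretap channels [13, 15]. If $b_i>0$, then
$$
x_i(\nu)<b_i^{-1}\sqrt{\lambda_i/\nu}. \tag{4.2}
$$

By (3.3), $X(\nu):=\sum_ix_i(\nu)e_ie_i^*$ is water-filled at level $\nu$. Its trace decreases continuously and strictly from $\infty$ to $0$ on $(0,\lambda_1]$. Define $\nu_*$ by $\operatorname{tr}X(\nu_*)=p$, and let $N:=\#\{i:\lambda_i>\nu_*\}$.

**Proposition 4.1.** *Suppose $AB=BA$.*

*(a) If $N\le m$, a design is optimal exactly when its information operator is $X(\nu_*)$.*

*(b) If $N\ge m$, or equivalently $\operatorname{tr}X(\lambda_m)<p$, every locally optimal design has rank $m$.*

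*(c) For every $m$, some optimal design has information operator $\sum_{i\in J}x_i(\mu)e_ie_i^*$, for some $\mu>0$ and some set $J$ with $|J|\le m$.*

*Proof.* Part (a) follows from Lemmas 3.1 and 3.2. For (b), a locally optimal design of rank less than $m$ is water-filled by Lemma 3.3. Its information operator is then $X(\nu_*)$ by Lemma 3.1, so $N<m$.

For (c), given an optimal $X$, let $J$ be the set of indices $i$ for which $e_i$ is an eigenvector of $X$ with positive eigenvalue. Choose $X$ with $|J|$ maximal.

Suppose $Xe_i\ne0$ for some $i\notin J$. Put $w=Xe_i/\langle Xe_i,e_i\rangle^{1/2}$ and $X'=X-ww^*$. Then $X'\in\mathcal P$, $X'e_i=0$ and $\operatorname{rank}X'=\operatorname{rank}X-1$. Also $w\perp e_l$ for $l\in J$. By (3.4) and optimality, $w$ maximizes
$$
\frac{\langle(\|w\|^{-2}I+C_{X'})v,v\rangle}{\langle(\|w\|^{-2}I+B_{X'})v,v\rangle}.
$$
Let $r$ be the maximum. The positive semidefinite operator $r(\|w\|^{-2}I+B_{X'})-(\|w\|^{-2}I+C_{X'})$ annihilates $w$ and has $e_i$ as an eigenvector. Since $\langle w,e_i\rangle\ne0$, it annihilates $e_i$. Hence $X'+\|w\|^2e_ie_i^*$ is optimal and has a larger set $J$, a contradiction.

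So $X$ is a positive combination of the $e_ie_i^*$, $i\in J$, plus an operator supported on $\ker A$. The latter contributes nothing to $f$. In particular $J\ne\emptyset$. The part on $\ker A$ must vanish, since moving its trace to a mode in $J$ would increase $f$. Stationarity now gives (4.1) on $J$. ∎

For $B=0$ we have $x_i(\nu)=(1/\nu-1/\lambda_i)_+$, which is the rule of [4]. Define $\mu_0$ and $k_0(m)$ by
$$
\sum_i\Big(\frac1{\mu_0}-\frac1{\lambda_i}\Big)_+=p,\qquad k_0(m):=\min\big\{m,\ \#\{i:\lambda_i>\mu_0\}\big\}. \tag{4.3}
$$
By Proposition 4.1, $k_0(m)$ is the rank of every optimal design without model error.

## 5. Analysis of Optimal Designs — Arbitrary Model Error

### 5.1. Characterizing D-Optimal Designs

Without commutativity there is no mode-by-mode formula. The next two lemmas take its place. The first says that, at any given level, a stationary operator uses no more trace than ordinary water-filling.

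**Lemma 5.1** (Proved in Appendix A). *If $X$ is stationary at level $\mu$, then*
$$
\operatorname{tr}X\le\sum_i\Big(\frac1\mu-\frac1{\lambda_i}\Big)_+ .
$$

**Lemma 5.2** (Proved in Appendix A). *Let $X\in\mathcal P$ have rank $k$ and trace at most $p$.*

*(a) For every $n\ge1$,*
$$
\Big(\sum_{i\le n}\sqrt{\lambda_i}\Big)^2\le\|G(X)\|\,(n+\|C\|p)(n+\|B\|p).
$$

*(b) If $X\ne0$ is stationary at level $\mu$, then*
$$
\mu^k<\lambda_1\cdots\lambda_k,\qquad \mu\operatorname{tr}X<k,\qquad \lambda_k\ge\frac{4\mu}{5(1+\|C\|p)}.
$$

*(c) If $X$ is water-filled at level $\mu$, then $\lambda_{k+1}\le\mu$.*

Let $\varrho_n$ be the ratio of the arithmetic mean to the geometric mean of $\sqrt{\lambda_1},\dots,\sqrt{\lambda_n}$.

**Theorem 5.3.** *Let $B\succeq0$ be bounded and let $m\ge1$. Consider a locally optimal design with information operator $X$ and rank $k$.*

*(a) $X$ is stationary at a level $\mu\le\mu_0$, and $k\ge k_0(m)$.*

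*(b) If $\varrho_m\ge K$, then $k<m$.*

*(c) If $k<m$, then $X$ is water-filled, and the optimal designs are exactly those with information operator $X$. Moreover,*
$$
k(\varrho_k-1)<\|C\|p,\qquad \lambda_{k+1}<\frac kp,\qquad \lambda_k\ge\frac{4\lambda_1}{5(1+\|C\|p)^3}. \tag{5.1}
$$

*In particular, when $\varrho_m\ge K$, local optimality, optimality and water-filling are equivalent for designs with $m$ measurements.*

*Proof.* (a) Lemma 3.3 gives stationarity. Lemma 5.1 and (4.3) give $\mu\le\mu_0$. If $k=m$, then $k\ge k_0(m)$ by definition. If $k<m$, then $X$ is water-filled, so $\lambda_{k+1}\le\mu\le\mu_0$ by Lemma 5.2(c). Again $k\ge k_0(m)$.

(b) Suppose $k=m$. Apply Lemma 5.2(a) to $X_1=X-w_1w_1^*$ with $n=m$. We have $\|G(X_1)\|\le\mu K$ and $(m+\|C\|p)(m+\|B\|p)=m^2K$. Together with Lemma 5.2(b) for $X$, this gives
$$
\frac1m\sum_{i\le m}\sqrt{\lambda_i}\le K\sqrt\mu<K(\lambda_1\cdots\lambda_m)^{1/(2m)}.
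$$
So $\varrho_m<K$.

(c) The first assertion follows from Lemmas 3.3(c) and 3.1. We now have $\|G(X)\|=\mu$. Lemma 5.2(a) with $n=k$, combined with Lemma 5.2(b), gives $\varrho_k<1+\|C\|p/k$. Parts (b) and (c) of that lemma give $\lambda_{k+1}\le\mu<k/p$. Part (a) with $n=1$ gives
$$
\mu\ge\frac{\lambda_1}{(1+\|C\|p)(1+\|B\|p)}. \tag{5.2}
$$
Since $\|B\|\le\|C\|$, the last inequality in (5.1) follows from (5.2) and Lemma 5.2(b).

The final equivalence follows from (b), (c) and Lemma 3.1. ∎

**Remark.** If $\sigma^2\le\lambda_m$, then $\sum_i(1/\lambda_m-1/\lambda_i)_+<m/\lambda_m\le p$, so $k_0(m)=m$. By (a), every locally optimal design then consists of linearly independent vectors. This confirms the small-noise conclusion of [4, Section 5] with an explicit threshold. The threshold holds for every $B$, including $B=0$.

### 5.2. Sensor Clusterization

Let $\bar k(m)$ be the largest rank of a locally optimal design. Suppose $\bar k(m)=o(m)$. Then, by Theorem 5.3(c), for all large $m$ every locally optimal design is optimal, and all of them share one water-filled information operator. By Lemma 3.2(a), also $d(m)=o(m)$.

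**Theorem 5.4.** *Fix $A$ and $\sigma>0$. The following are equivalent.*

*(i) Condition (1.1) holds.*

*(ii) For every bounded $B\succeq0$, we have $\bar k(m)=o(m)$.*

*(iii) For every bounded $B\succeq0$, we have $d(m)<m$ for all sufficiently large $m$.*

*Proof.* Write $S_n=\sum_{i\le n}\sqrt{\lambda_i}$ and $\epsilon_n=n\sqrt{\lambda_n}/S_n$.

(i)⇒(ii). For $i\le n$ we have $\sqrt{\lambda_i}\le\epsilon_iS_n/i$. Since $(n!)^{1/n}\ge n/e$,
$$
1/\varrho_n\le e\,(\epsilon_1\cdots\epsilon_n)^{1/n}\longrightarrow0 .
$$
By Theorem 5.3, for large $m$ every locally optimal design has $k<m$ and $k(\varrho_k-1)<\|C\|m/\sigma^2$. If $k/m$ stayed bounded away from zero along a sequence $m\to\infty$, then $\varrho_k$ would stay bounded while $k\to\infty$. This is impossible.

(ii)⇒(iii). By Lemma 3.2(a), $d(m)<2\bar k(m)$.

(iii)⇒(i). If (1.1) fails, there is $R>0$ with $S_m\le Rm\sqrt{\lambda_m}$ for infinitely many $m$. Take $B=R\sigma^2I$. For these $m$, (4.2) gives
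$$
\operatorname{tr}X(\lambda_m)<\frac{S_m}{R\sigma^2\sqrt{\lambda_m}}\le p .
$$
By Proposition 4.1(b), every optimal design has rank $m$, so $d(m)=m$. ∎

Condition (1.1) holds whenever $\sum_i\sqrt{\lambda_i}<\infty$, and also for $\lambda_i\asymp i^{-2}$. For $\lambda_i\asymp i^{-a}$ with $0<a<2$, the last part of the proof applies to every $m$. Sufficiently strong white model error then removes clusterization altogether. Compact model error cannot do so.

**Theorem 5.5.** *Suppose $B$ is compact and $\limsup_n\lambda_{Ln}/\lambda_n<1$ for some integer $L\ge2$. Then $\bar k(m)=o(m)$. This applies in particular when $\lambda_i\asymp i^{-a}$ for some $a>0$.*

*Proof.* Suppose that, along a sequence $m\to\infty$, there are locally optimal designs of rank $k\ge\delta m$ with $\delta>0$. Let $X$ and $\mu$ be as in Lemma 3.3, and let $G=G(X)$. We show that the spectrum of $A$ must have long, nearly flat stretches.

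*Step 1: comparing $A$ with $G$.* Stationarity and (3.3) give
$$
A=G+\mu E,\qquad E:=CX+XB+(CX)(XB).
$$
Since $s_j(X)\le p/j$, Ky Fan's inequality gives $s_{2j-1}(CX)\le s_j(C)\,p/j$, and likewise $s_{2j-1}(XB)\le s_j(B)\,p/j$. The operators $B$ and $C$ are compact. Applying Ky Fan's inequalities to the three terms of $E$, we get
$$
s_j(E)\to0\quad\text{whenever } j/m \text{ stays bounded away from zero.} \tag{5.3}
$$

*Step 2: bounding $G$.* Let $W=\mathcal O^*/\sigma$, and let $\theta_i$ be the eigenvalues of $W^*CW$. By (3.2),
$$
\sum_{l\le m}\frac{\gamma_l}{1+\gamma_l}=\sum_{l\le m}\langle C_Xw_l,w_l\rangle=\sum_{i\le m}\frac{\theta_i}{1+\theta_i}.
$$
Given $\epsilon>0$, split $C$ into a positive part of finite rank $r_\epsilon$ and a positive part of norm at most $\epsilon$. By min–max, the last sum is at most $r_\epsilon+\epsilon p$. It is therefore $o(m)$, and we can choose $l$ with $\gamma_l=o(1)$.

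Removing one measurement changes each of $C_X$ and $B_X$ by an operator of rank at most one. So $G-G(X_l)$ has rank at most two. Lemma 3.3(b) and min–max now give, uniformly in $j$,
$$
s_{j+2}(G)\le\mu\,(1+o(1))\big(1+\sigma^{-2}s_j(B)\big). \tag{5.4}
$$

*Step 3: the contradiction.* Put $n=\lfloor k/(2L)\rfloor$. By (5.3) and (5.4),
$$
\lambda_n\le s_{\lceil n/2\rceil}(G)+\mu\,s_{\lceil n/2\rceil}(E)\le\mu(1+o(1)).
$$
On the other hand, $\mu$ is an eigenvalue of $G$ of multiplicity at least $k\ge2Ln$. Hence
$$
\mu\le s_k(G)\le\lambda_{Ln}+\mu\,s_{Ln}(E)=\lambda_{Ln}+o(\mu).
$$
So $\lambda_{Ln}/\lambda_n\to1$ along the sequence, contrary to the hypothesis. ∎

**Remark.** Some condition on the spectrum is needed even when $A$ and $B$ are both trace-class. Let $n_0=0$, $n_1=2$ and $n_j=n_{j-1}^{13}$ for $j\ge2$. Take commuting operators with $b_i=i^{-2}$ and $\lambda_i=n_j^{-3/2}$ for $n_{j-1}<i\le n_j$. At $m=n_j$, (4.2) gives $\operatorname{tr}X(\lambda_m)\le n_{j-1}^3m^{3/4}=o(m)$. By Proposition 4.1(b), $d(n_j)=n_j$ for all large $j$.

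### 5.3. The Heat Equation

Commuting water-filling never measures a mode whose prior variance lies below the level $\mu$. Non-commuting model error can make such a mode worth measuring. The next lemma shows this in two dimensions, where the definitions of Section 3.1 apply unchanged.

**Lemma 5.6** (Proved in Appendix B). *Let $A$ be a symmetric $2\times2$ matrix with eigenvalues $\lambda'>\lambda\ge\lambda'^3>0$, and let $b\ge3\lambda'$. There is a matrix $0\prec B\preceq bI$ with the following property. For every $0<\mu\le\sqrt{\lambda\lambda'}/180$, there is a matrix $X\succ0$ that is water-filled at level $\mu$ and satisfies*
$$
\operatorname{tr}X\le\frac{\sqrt5}{b\sqrt\mu}.
$$
*This trace is continuous and decreasing in $\mu$.*

**Theorem 5.7.** *Let $\mathcal H=L^2(0,\pi)$ and $A=(-\Delta)^{-1}e^{2T\Delta}$ with Dirichlet boundary conditions, so that $\lambda_i=i^{-2}e^{-2Ti^2}$. Fix $T,\sigma>0$ and a bounded $B\succeq0$, and put $\kappa(m)=\sqrt{\log m/(2T)}$. For all large $m$, every locally optimal design is optimal, all of them have the same rank $k(m)$, and $d(m)\in\{k(m),k(m)+1\}$. Furthermore:*

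*(a) $1\le\liminf k(m)/\kappa(m)\le\limsup k(m)/\kappa(m)\le\sqrt3$.*

*(b) If $AB=BA$, the upper limit is at most $\sqrt2$. The ratio tends to $1$ for $B=0$, and to $\sqrt2$ for $B=(-\Delta)^{-1}$.*

*(c) There is an operator $0\preceq B\preceq3(-\Delta)^{-1}$, independent of $m$, for which the upper limit is $\sqrt3$. In particular, the exponent $3$ in (5.1) cannot be lowered.*

*Proof.* Condition (1.1) holds, so Theorem 5.3(c) applies for all large $m$.

(a) The last inequality in (5.1) gives $2Tk^2\le3\log m+O(1)$. The middle one then gives $2T(k+1)^2\ge\log m-O(\log\log m)$. Since $k^2\le m$ for large $m$, Lemma 3.2(a) also gives $k\le d(m)\le k+1$.

(b) In the commuting case the optimal information operator is $X(\mu)$, so $\lambda_k>\mu\ge\lambda_{k+1}$. By (5.2), $\mu\ge cm^{-2}$ for some $c>0$, and $\mu\ge cm^{-1}$ if $B=0$. This gives the upper bounds $\sqrt2$ and $1$.

For $b_i=i^{-2}$, (4.2) gives $p\le\mu^{-1/2}\sum_ii^2\sqrt{\lambda_i}$. So $\lambda_{k+1}\le\mu=O(m^{-2})$, which is the matching lower bound.

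(c) *The model error.* Let $\ell$ range over the powers of two with $\ell\ge2$ and $e^{-2T\ell^2}\le1/3$. Put $h=\lfloor\sqrt3\,\ell\rfloor$. The integer intervals $I_\ell=[\ell,h]$ are disjoint. Within $I_\ell$, pair $i$ with $i'=\ell+h-i$ whenever $i<i'$. At most one index of $I_\ell$ stays unpaired.

Each pair satisfies $i^{-2}\ge3\lambda_i$ and $\lambda_{i'}\ge\lambda_h\ge\lambda_\ell^3\ge\lambda_i^3$. Since $i^2+i'^2\le\ell^2+h^2\le4\ell^2$ and $ii'\le3\ell^2$, it also satisfies
$$
\frac{\sqrt{\lambda_i\lambda_{i'}}}{180}\ \ge\ \mu_\ell:=\frac{e^{-4T\ell^2}}{540\,\ell^2}.
$$
On the span of $e_i,e_{i'}$, define $B$ by Lemma 5.6 with $b=i^{-2}$. For every index $i\ge1$ that belongs to no pair, put $Be_i=i^{-2}e_i$. Since $i'\le\sqrt3\,i$ in each pair, $B\preceq3(-\Delta)^{-1}$.

*The designs.* Take $\ell$ so large that $\lambda_{2\ell}\le\mu_\ell/2$. For $\mu\in[\mu_\ell/2,\mu_\ell]$, let $X^\mu$ be the direct sum of:

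- the matrices of Lemma 5.6 on the pairs in $I_\ell$ and in earlier intervals;
- zero on the pairs in later intervals, where $A\preceq\mu I$;
- the scalars $x_i(\mu)$ on the unpaired modes.

Every summand is water-filled at level $\mu$, so $X^\mu$ is too. Every unpaired $i<\ell$ has $\lambda_i>\mu$. Therefore
$$
h-1\le\operatorname{rank}X^\mu<2\ell .
$$

The trace of each summand is continuous and nonincreasing in $\mu$. The first mode is unpaired, and $x_1(\mu)\sim c\mu^{-1/2}$ as $\mu\to0$, with $c>0$. So the variation of $\operatorname{tr}X^\mu$ over $[\mu_\ell/2,\mu_\ell]$ tends to infinity with $\ell$. For large $\ell$ we can thus choose $\mu$ so that $m_\ell:=\sigma^2\operatorname{tr}X^\mu$ is an integer, and then $m_\ell\ge\sigma^2x_1(\mu)\ge2\ell$.

By Lemmas 3.1 and 3.2, $X^\mu$ is the optimal information operator for $m_\ell$ measurements. Hence $k(m_\ell)\ge\sqrt3\,\ell-2$. On the other hand, Lemma 5.6 and (4.2) give
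$$
m_\ell=O(\ell^3\mu_\ell^{-1/2})=O(\ell^4e^{2T\ell^2}).
$$
So $\kappa(m_\ell)\le(1+o(1))\ell$. Together with (a), this shows $k(m_\ell)/\kappa(m_\ell)\to\sqrt3$, and thus $\lambda_{k(m_\ell)}=m_\ell^{-3+o(1)}$. ∎

## 6. Conclusion

In the unit-norm model, model error never lowers the number of directions that an optimal design measures. Under (1.1), no bounded model error can make that number proportional to $m$. For large $m$, the optimal designs are then exactly the water-filled ones, and some of them use only $o(m)$ distinct vectors. For the heat equation, model error multiplies the least number of distinct measurements by at most $\sqrt3+o(1)$.

Two questions remain open here. We do not characterize optimal designs of full rank $m$ for non-commuting model error. For compact model error we give sufficient conditions for clusterization, but not a necessary and sufficient one.

## Appendix A. Widely Applicable Lemmas

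Let $X\ne0$ be stationary at level $\mu$, with rank $k$. Write $X=WW^*$ with $W:\mathbb R^k\to\mathcal H$ injective, and put
$$
\alpha:=(I+W^*CW)^{-1},\qquad\beta:=(I+W^*BW)^{-1}.
$$
By (3.2) and $G(X)W=\mu W$,
$$
\beta-\alpha=\mu W^*W,\qquad\alpha^{-1}-\beta^{-1}=W^*AW. \tag{A.1}
$$
In particular, $0\prec\alpha\prec\beta\preceq I$.

**Proof of Lemma 5.1.** We may assume $X\ne0$. Let $N_\alpha(t)$ and $N_\beta(t)$ count the eigenvalues of $\alpha$ and $\beta$ that are less than $t$. Both spectra lie in $(0,1]$, so
$$
\mu\operatorname{tr}X=\operatorname{tr}(\beta-\alpha)=\int_0^1\big(N_\alpha(t)-N_\beta(t)\big)\,dt. \tag{A.2}
$$
Fix $t\in(0,1)$ and consider
$$
\varphi(s):=\frac ts+s-1-t=\frac{(1-s)(t-s)}s .
$$
For $s\in(0,1]$, we have $\varphi(s)>0$ exactly when $s<t$. Let $n_+$ denote the number of positive eigenvalues. Then $N_\alpha(t)=n_+(\varphi(\alpha))$ and $N_\beta(t)=n_+(\varphi(\beta))$. By (A.1),
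$$
\varphi(\alpha)-\varphi(\beta)=t(\alpha^{-1}-\beta^{-1})-(\beta-\alpha)=W^*(tA-\mu I)W .
$$
The function $n_+$ is subadditive on symmetric matrices. Therefore
$$
N_\alpha(t)-N_\beta(t)\le n_+\big(W^*(tA-\mu I)W\big)\le\#\{i:t\lambda_i>\mu\}.
$$
Substituting into (A.2) gives $\mu\operatorname{tr}X\le\sum_i(1-\mu/\lambda_i)_+$. ∎

**Proof of Lemma 5.2.** (a) Let $P$ be the orthogonal projection onto the span of $e_1,\dots,e_n$. By (3.3),
$$
PAP=\big[P(I+CX)\big]\,\big[G(X)(I+XB)P\big].
$$
The two factors have finite rank. Their trace norms are at most $n+\|C\|p$ and $\|G(X)\|(n+\|B\|p)$. The claim follows from the product inequality.

(b) Let $V$ be the range of $X$, and let a tilde denote compression to $V$. By min–max, the $i$th eigenvalue of $\tilde A$ is at most $\lambda_i$. By (A.1), $W^*AW=\mu\,\alpha^{-1}W^*W\beta^{-1}$. Hence
$$
\lambda_1\cdots\lambda_k\ge\det\tilde A=\frac{\det W^*AW}{\det W^*W}=\frac{\mu^k}{\det\alpha\,\det\beta}>\mu^k .
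$$
Also $\mu\operatorname{tr}X=\operatorname{tr}(\beta-\alpha)<k$.

For the last inequality, note that $I+XB$ maps $V$ into $V$, where $G(X)=\mu I$. Compressing (3.3) gives
$$
\tilde A=\mu(I+\tilde CX)(I+X\tilde B)\quad\text{on }V .
$$
For $D\succeq0$ on $V$ and $S=D^{1/2}X^{1/2}$, we have
$$
(I+DX)^{-1}=I-D^{1/2}S(I+S^*S)^{-1}X^{1/2},\qquad\|S(I+S^*S)^{-1}\|\le\tfrac12 .
$$
So $(I+DX)^{-1}$ and its adjoint $(I+XD)^{-1}$ have norm at most $1+\frac12\sqrt{\|D\|p}$. It follows that
$$
\frac1{\lambda_k}\le\|\tilde A^{-1}\|\le\frac1\mu\Big(1+\tfrac12\sqrt{\|C\|p}\Big)^2\le\frac{5(1+\|C\|p)}{4\mu}.
$$

(c) On the subspace $\{v:XCv=0\}$, which has codimension at most $k$, (3.1) gives $C_Xv=Cv$. Since $B_X\preceq B$, every $v$ in this subspace satisfies
$$
\langle Av,v\rangle\le\langle G(X)v,v\rangle\le\mu\|v\|^2 .
$$
By min–max, $\lambda_{k+1}\le\mu$. ∎

## Appendix B. Specific Lemmas

**Proof of Lemma 3.2.** (a) Let $\eta_1\ge\dots\ge\eta_k>0$ be the nonzero eigenvalues of $\sigma^2X$. They sum to $m$. Put $q=\lfloor m/k\rfloor$ and $r=\lceil m/q\rceil\ge k$, and pad $\eta$ with zeros to length $r$. Let $n_1=\dots=n_{r-1}=q$ and $n_r=m-(r-1)q\in[1,q]$. Then
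$$
\sum_{i\le j}n_i\le\min\{m,\,jm/k\}\le\sum_{i\le j}\eta_i .
$$
By Horn's theorem, there is an orthogonal $Q$ such that $Q^t\operatorname{diag}(\eta)Q$ has diagonal $n$. Choose $U:\mathbb R^r\to\mathcal H$ with $UU^*=\sigma^2X$ and $U^*U=\operatorname{diag}(\eta)$. The $l$th column of $UQ$ has squared norm $n_l$. Normalizing it and repeating it $n_l$ times, for each $l$, gives the required design.

Write $m=qk+s$ with $0\le s<k$. Then $r=k+\lceil s/q\rceil$, which gives both stated bounds.

(b) Among designs with information operator $X$, take one with the fewest parallel pairs. Suppose $o_1\parallel o_2$. Since $k\ge2$, some vector, say $o_3$, is not parallel to them. In the plane of $o_1$ and $o_3$, encode the unit vector at angle $\theta$ by $z=e^{2\mathrm i\theta}$. The operator $\sum_{j\le3}o_jo_j^*$ depends only on $s=z_1+z_2+z_3$.

Since $z_1=z_2\ne z_3$, we have $1\le|s|<3$ and $|s-z_3|=2$. The only local minimum of $|s-z|$ on the unit circle has value $|s|-1<2$. So there are points $z_3'$ arbitrarily near $z_3$ with $|s-z_3'|<2$. For such a point, $s-z_3'$ is a sum of two distinct unit complex numbers near $z_1$. This small change preserves $X$, separates $o_1$ from $o_2$, and creates no new parallel pair. That contradicts minimality.

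*Existence.* Take a maximizing sequence $W_n=\mathcal O_n^*/\sigma$. Pass to a subsequence along which the columns converge weakly to those of some $W$, and $W_n^*BW_n\to M$. Weak lower semicontinuity gives $\operatorname{tr}W^*W\le p$ and $W^*BW\preceq M$. Compactness of $A$ gives $W_n^*AW_n\to Z:=W^*AW$. The supremum of $2\Psi$, which is positive, therefore equals $\log\det(I+Z^{1/2}(I+M)^{-1}Z^{1/2})$. In particular $W\ne0$.

For $t=p/\operatorname{tr}W^*W\ge1$,
$$
f(tWW^*)=\log\det\big(I+Z^{1/2}(t^{-1}I+W^*BW)^{-1}Z^{1/2}\big)
$$
is at least this supremum. By (a), $tWW^*$ is the information operator of a design. ∎

**Proof of Lemma 5.6.** Put $q=\sqrt{\lambda'/\lambda}>1$ and $\delta=\sqrt{\lambda\lambda'}=\lambda'/q$. The hypothesis $\lambda\ge\lambda'^3$ says that $\lambda'q\le1$. Choose orthonormal coordinates in which the leading unit eigenvector of $A$ is $a=(\sqrt{1-1/q},\sqrt{1/q})^t$. Define
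$$
R:=\operatorname{diag}(1,q),\qquad B:=bR^{-1},\qquad M:=RAR .
$$

*Step 1: a lower bound on $M^{1/2}$.* We have $\lambda'aa^t\preceq A\preceq\lambda'aa^t+\lambda I$ and $\lambda=\lambda'/q^2$. It follows that
$$
\operatorname{tr}RA\le3\lambda',\qquad\operatorname{tr}M\le3\lambda'q,\qquad\sqrt{\det M}=\lambda' .
$$
The first bound gives $\operatorname{tr}B^{-1}A\le1$, so $A\preceq B$. The other two give
$$
\tau:=\operatorname{tr}M^{1/2}=(\operatorname{tr}M+2\lambda')^{1/2}\le\sqrt{5\lambda'q}.
$$
By Cayley–Hamilton, $M^{1/2}=(M+\lambda'I)/\tau$. With $v=R^{1/2}a=(\sqrt{1-1/q},1)^t$, we obtain
$$
R^{-1/2}M^{1/2}R^{-1/2}=\frac{R^{1/2}AR^{1/2}+\lambda'R^{-1}}\tau\succeq\frac{\lambda'}\tau\big(vv^t+\operatorname{diag}(1,0)\big).
$$
The matrix in parentheses has determinant $1$ and trace at most $3$, so it is at least $I/3$. Therefore
$$
M^{1/2}\succeq\sqrt{\delta/45}\;R. \tag{B.1}
$$

*Step 2: the water-filled matrix.* We use the form of the full-rank solution in [14]. Put
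$$
Z:=B^{-1}-C^{-1}=(B+BA^{-1}B)^{-1}.
$$
From $A\preceq B$ we get $B\preceq BA^{-1}B$, and hence
$$
\frac{M}{2b^2}\preceq Z\preceq\frac M{b^2}. \tag{B.2}
$$
Also $Z\preceq B^{-1}$, so $\mu\|Z\|\le\delta q/(180b)\le1/2$.

For $z>0$, let $g(z)$ be the positive root $y$ of $y(y+z)=z/\mu$. When $\mu z\le1/2$,
$$
\sqrt{z/(2\mu)}\le g(z)\le\sqrt{z/\mu}.
$$
Let $Y=g(Z)$. Operator monotonicity of the square root, (B.2) and (B.1) give
$$
Y\succeq\frac{M^{1/2}}{2b\sqrt\mu}\succeq\sqrt{\frac\delta{180\mu}}\;B^{-1}\succeq B^{-1}\succ C^{-1}.
$$
So $X:=Y-C^{-1}\succ0$. We have $C_X=Y^{-1}$ and $B_X=(Y+Z)^{-1}$, and therefore
$$
G(X)=ZY^{-1}(Y+Z)^{-1}=\mu I .
$$
Thus $X$ is water-filled at level $\mu$. By (B.2),
$$
\operatorname{tr}X\le\operatorname{tr}Y\le\frac{\tau}{b\sqrt\mu}\le\frac{\sqrt5}{b\sqrt\mu}.
$$
Finally, $g(z)$ is continuous and decreasing in $\mu$, so $\operatorname{tr}X$ is too. ∎
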